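\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[DDP with limited cut storage]{Dual Dynamic Programming with limited cut storage: lower and upper iteration bounds for two-stage linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study how many cuts Dual Dynamic Programming (DDP) must store to solve a two-stage linear program quickly. If the cost-to-go function has $N$ affine pieces, DDP with the Territory algorithm, Level 1, or limited memory Level 1 stores at most $N$ distinct cuts and stops within $N+1$ iterations. For every $\delta\in(0,1)$ and every large $n$, we construct programs with at most $n$ state variables on which every strategy that stores at most $(1-\delta)N$ cuts needs more than $N2^{\delta^2\sqrt n/60}$ iterations, already at a relative accuracy that is inverse polynomial in $n$ and $N$. The strategy may know the instance, but it may not aggregate cuts or regularize the subproblems.

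We also consider programs in which each trial point is determined by the first cut and at most $d$ others, for fixed $d\ge2$. With room for $m$ cuts, $2d+4\le m<N/(128d)$, the best worst-case number of iterations is $N(N/m)^{d-1}$ up to logarithmic factors. A randomized strategy with lexicographic tie-breaking attains this with probability at least $1/2$. The lower bounds come from an embedding of the pebble game into DDP.
\end{abstract}

\maketitle

\section{Introduction}

Dual Dynamic Programming (DDP) and its stochastic version \cite{pereira} replace each cost-to-go function of a multistage convex program by a maximum of affine minorants, called cuts. With two stages, DDP is the cutting plane method of Kelley \cite{kelley} applied to the second stage cost. Cuts accumulate as the method runs, and several strategies have been designed to limit their number. Level 1 \cite{dematos} uses only the cuts that are highest at some past trial point. The Territory algorithm \cite{pfeiffer} does the same and deletes the other cuts. Guigues \cite{guigues} introduced a limited memory variant of Level 1, proved convergence of DDP for a class of strategies containing these three, and gave a finite convergence result for linear programs. Stochastic problems are treated in \cite{bandarra}. None of these strategies comes with a prescribed bound on the number of stored cuts, and we ask how much storage a better strategy could save.

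Convergence alone requires little storage. Conditions under which inactive cuts can be dropped go back to \cite{topkis}. In \cite{zhou}, $n+1$ cuts are shown to suffice in dimension $n$ for the sum of a strongly convex function and a Lov\'asz extension. The two-cut DDP of \cite{barros} has a complexity bound that does not depend on the dimension; it uses strongly convex or regularized subproblems and convex combinations of cuts, so it is not a selection strategy.

The lower bounds that we know of do not answer our question. Those of \cite[Section 3.3]{nesterov} and \cite{zhangsun} concern problems that are hard even when all cuts are kept. The long simplex paths of \cite{kleeminty}, \cite{amenta} concern methods that retain a single basis. The memory lower bounds of \cite{marsden}, \cite{blanchard}, \cite{yu} apply to general oracle algorithms, and the last two give exponential separations. However, they require that the algorithm does not know the instance, and they concern memory that is subquadratic in the dimension, up to logarithmic factors.

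We prove lower bounds that apply only to DDP, but hold for every cut selection strategy, including one that knows the instance, and for storage far larger than any power of the dimension. The one restriction is that a deleted cut can be recovered only by computing it again at a trial point. In particular, cuts are not aggregated and subproblems are not regularized. Consider a two-stage linear program whose cost-to-go function has $N$ affine pieces. The three strategies studied in \cite{guigues} solve it within $N+1$ iterations. Our results are the following.
\begin{itemize}
\item[(i)] No fixed percentage of the storage can be saved at a polynomial price. For $0<\delta<1$ and large $n$, there are programs with at most $n$ state variables on which storing at most $(1-\delta)N$ cuts forces more than $N2^{\delta^2\sqrt n/60}$ iterations (Theorem \ref{thmfraction}). Up to a factor $2$, $N$ can be chosen anywhere between $n$ and $2^{n/40}$. The relative accuracy is inverse polynomial in $n$ and $N$.
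\item[(ii)] Fix $d\ge2$ and let $N>128dm$. There are programs with $2d+1$ state variables on which storing at most $m$ cuts forces $\Omega\big(N(N/m)^{d-1}/\log^{d-2}(N/m)\big)$ iterations (Theorem \ref{thmtradeoff}). In these programs, the solution for any set of cuts containing the first one is determined by that cut and at most $d$ others.
\item[(iii)] For all two-stage linear programs with this last property, and $2d+4\le m\le N$, a randomized strategy storing $m$ cuts stops within $2+N(72N\ln N/m)^{d-1}$ iterations with probability at least $1/2$, provided ties are broken lexicographically (Theorem \ref{thmupper}). The exponent $d-1$ in (ii) is therefore optimal.
\end{itemize}
The lower bounds do not depend on how the solver breaks ties. They follow from a construction that turns a layered directed graph into a linear program, with one cut per node, in such a way that DDP computes the cut of a node only while it stores the cuts of all predecessors of that node. Lower bounds for the pebble game then apply to DDP.

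Several ingredients come from earlier work. Our pebbling arguments use the interval splitting method of \cite{paultarjan}, \cite{lengauer}, and stacked expanders as in \cite{ren}. The expander bounds of \cite{ren} concern storage below the size of one layer, whereas (i) needs storage close to the size of the whole graph. Hierarchies of variables with rapidly decreasing weights are familiar from \cite{kleeminty}, \cite{amenta}, and layers of constraints ordered by priority appear in \cite{blanchard}, \cite{yu}. The proof of (iii) uses the sampling arguments of \cite{haussler}, \cite{clarksonshor}, applied to bases with few violated constraints as in \cite{matousek}.

Section \ref{secpebble} proves two lower bounds for the pebble game. Sections \ref{secproblem} and \ref{secalgo} describe the problems, the algorithm, and the cut selection strategies. The embedding and the lower bounds for DDP are in Section \ref{seclower}, and the upper bound is in Section \ref{secupper}.

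Throughout the paper:
\par - $[r]=\{1,\ldots,r\}$, and a finite set $I$ has $|I|$ elements.
\par - $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean scalar product and norm, and $\|\cdot\|_1$ is the $\ell_1$ norm.
\par - $\log$ is the logarithm to base $2$ and $\ln$ is the natural logarithm.
\par - An interval of steps is a set of consecutive integers.

\section{Lower bounds for the pebble game on layered graphs}\label{secpebble}

A \emph{$d$-layered graph} $G$ has a finite set of nodes $V$, partitioned into \emph{chains} numbered $1,2,\ldots,\bar a$. Chain $a$ has nodes $(a,1),\ldots,(a,L_a)$, with $L_a\ge1$, and lies in one of the layers $1,\ldots,d$. Chain $1$ lies in layer $1$, and its last node is the \emph{target}. A node of layer $j$ \emph{requires} at most one chain in each layer $i>j$. The \emph{predecessors} of $(a,s)$ are the node $(a,s-1)$, if $s\ge2$, and the last nodes of the chains that it requires.

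We use the following form of the pebble game \cite{paterson}. A \emph{pebbling} of capacity $m$ and length $K$ is a sequence $P^0=\emptyset,P^1,\ldots,P^K$ of subsets of $V$ with at most $m$ elements. A node is \emph{present at step $k$} if it belongs to $P^{k-1}$. At each step $k\in[K]$ at most one node is \emph{generated}, and all its predecessors must be present at that step. The set $P^k$ is contained in the union of $P^{k-1}$ and the generated node, if there is one. The target is generated at step $K$.

Let $\tau(G,m)$ be the least length of such a pebbling, or $+\infty$ if none exists. We often use the fact that a node which is absent at step $k$ and present at step $k'>k$ is generated at one of the steps $k,\ldots,k'-1$.

\begin{lemma}\label{lemblocks}
Let $H\ge2$, $q\ge3$, and $M\ge1$ be integers, and put $b=4Hq^2$ and $B=bM$. There is a $d$-layered graph $G$ with $(H+1)B-1$ nodes, with all chains of length one, and with $d\le Hb+2\log B$, such that for every $\nu\in[H-1]$,
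$$
m\le (H-\nu)(1-2/q)B\quad\Longrightarrow\quad \tau(G,m)\ge 2^\nu B/q .
$$
\end{lemma}
\begin{proof}
Let $I=[b]\times[M]$. For $x\in I$ let $\Gamma(x)=\{(c,\gamma_c(x)):c\in[b]\}$, where the $\gamma_c(x)$ are independent and uniform in $[M]$, and let $\Gamma(A)=\bigcup_{x\in A}\Gamma(x)$. Take $A,Z\subseteq I$ with $|A|=2qM$ and $|Z|=B/q$, and let $z_c$ be the number of elements of $Z$ with first coordinate $c$. The probability that $\Gamma(A)\cap Z=\emptyset$ is
$$
\prod_{c=1}^b(1-z_c/M)^{|A|}\le \exp(-|A||Z|/M)=\exp(-2B).
$$
There are at most $4^B<\exp(2B)$ pairs $(A,Z)$. We can therefore fix $\Gamma$ such that
\begin{equation}\label{expansion}
|A|\ge 2qM\quad\Longrightarrow\quad |I\setminus\Gamma(A)|<B/q .
\end{equation}

For $h\in[H]$, \emph{block} $h$ is a copy $\{x^{(h)}:x\in I\}$ of $I$. The predecessors of $x^{(h)}$ are the nodes $z^{(h')}$ with $z\in\Gamma(x)$ and $h'<h$. We add a binary tree of depth $\lceil\log B\rceil$ whose leaves are the nodes of block $H$. Each of its $B-1$ internal nodes has its two children as predecessors, and its root is the target.

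Put the root in layer $1$, the left children of depth $i$ in layer $2i$, and the right children of depth $i$ in layer $2i+1$. Then, for $h=H-1,\ldots,1$ in this order, split block $h$ into $b$ further layers according to the first coordinate of $x$. The predecessors of any node lie in distinct later layers. We obtain a $d$-layered graph with chains of length one and $d=2\lceil\log B\rceil+1+(H-1)b\le Hb+2\log B$.

Consider a pebbling of capacity $m$. A block is \emph{sparse} at a step if at least $2B/q$ of its nodes are absent at that step. At every step at least $\nu$ of the blocks $1,\ldots,H-1$ are sparse, since otherwise more than $(H-\nu)(1-2/q)B$ nodes would be present. Call an interval of steps $J$ an \emph{$(h,i)$-burst} if at least $B/q$ distinct nodes of block $h$ are generated in $J$ and, at every step of $J$, at least $i$ of the blocks $1,\ldots,h-1$ are sparse. All leaves of the tree have to be generated, so the whole pebbling is an $(H,\nu)$-burst. It remains to show, by induction on $i$, that every $(h,i)$-burst has at least $2^iB/q$ steps.

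This is clear for $i=0$. Let $i\ge1$. Since $B/q=2H\cdot 2qM$, the burst can be split into consecutive intervals $J_1,\ldots,J_{2H}$, in each of which at least $2qM$ distinct nodes of block $h$ are generated. Let $h_l$ be the largest index less than $h$ of a block that is sparse at some step of $J_l$. The numbers $h_1,\ldots,h_H$ belong to $[H-1]$, so $h_{l+1}\le h_l$ for some $l<H$. Put $h'=h_l$.

At some step of $J_l$, at least $2B/q$ nodes of block $h'$ are absent. By \eqref{expansion}, fewer than $B/q$ nodes of this block are absent throughout $J_{l+1}$. Hence at least $B/q$ distinct nodes of block $h'$ are generated in $J_l\cup J_{l+1}$. During this interval no block with index strictly between $h'$ and $h$ is ever sparse, so at each step at least $i-1$ of the blocks $1,\ldots,h'-1$ are sparse. Thus $J_l\cup J_{l+1}$ is an $(h',i-1)$-burst and has at least $2^{i-1}B/q$ steps. The same argument applies to $J_{H+1},\ldots,J_{2H}$, which completes the induction.
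\end{proof}

The second graph uses long chains to obtain a large factor from every layer.

\begin{lemma}\label{lemchains}
Let $d\ge2$, $m\ge1$, and $W\ge32$ be integers. There is a $d$-layered graph $G$ with $4dmW$ nodes such that
$$
\tau(G,m)\ge 2mW^2\Big(\frac{W}{8\log W}\Big)^{d-2}.
$$
\end{lemma}
\begin{proof}
Put $\sigma=m\lceil2\log W+8\rceil$ and $\rho=\lfloor mW/\sigma\rfloor$. Since $\sigma/m\le4\log W\le W$, we have $\rho\ge W/(8\log W)$. A \emph{patch} is a subset of $[4m]\times[W]$ with $\sigma$ elements which is a union of at most $m$ sets $\{a\}\times J_a$, with distinct $a$ and intervals $J_a$. There are at most $\binom{4m}{m}W^{2m}<2^{4m}W^{2m}$ patches. A uniformly random map $\psi:[4m]\times[W]\to[4m]$ sends a given patch into a given set of $2m$ elements with probability $2^{-\sigma}\le2^{-8m}W^{-2m}$. There are fewer than $2^{4m}$ such sets. We can therefore fix $\psi$ taking more than $2m$ values on every patch.

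Layer $1$ is a single chain of length $4mW$. Every other layer has $4m$ chains of length $W$, which in this proof we number from $1$ to $4m$ within the layer. Node $s$ of layer $1$ requires chain $1+(s\bmod 4m)$ of layer $2$. For $2\le j<d$, node $s$ of chain $a$ of layer $j$ requires chain $\psi(a,s)$ of layer $j+1$. There are no other requirements.

Consider a pebbling of capacity $m$. For $j\ge2$, a \emph{$j$-sweep} is an interval of steps $J$ such that at least $2m$ chains of layer $j$ have their last node present at some step of $J$. Among these chains, choose $m$ that have no node present at the first step of $J$. Going backwards along such a chain, we see that all its nodes are generated in $J$, and that the first step of $J$ at which node $s$ is generated increases with $s$. This gives $mW$ distinct steps of $J$, so $|J|\ge mW$.

If $j<d$, sort these steps and form $\rho$ consecutive groups of $\sigma$ steps. The nodes generated in one group form a patch, so they require more than $2m$ chains of layer $j+1$. The smallest interval containing the group is then a $(j+1)$-sweep. Hence every $j$-sweep contains $\rho$ disjoint $(j+1)$-sweeps.

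Finally, the steps at which the nodes of layer $1$ are first generated increase along the chain, and $2m$ consecutive nodes of this chain require $2m$ distinct chains. The pebbling therefore contains $2W$ disjoint $2$-sweeps, and its length is at least $2W\cdot\rho^{d-2}\cdot mW$.
\end{proof}

\section{Problem formulation}\label{secproblem}

We study the two-stage problem
\begin{equation}\label{problem}
\min_{x\in\cX}\;f(x)+\cQ(x),
\end{equation}
where $x$ is the state passed to the second stage, $f$ is the first stage cost, and $\cQ$ is the cost-to-go function. Our standing assumption is:
\begin{itemize}
\item[(A1)] (a) $\cX\subset\R^n$ is a nonempty polytope.\\
(b) $f:\R^n\to\R$ is convex and piecewise affine.\\
(c) $\cQ=\max_{\cC\in\cH}\cC$, where $\cH$ is a set of $N$ affine functions, called \emph{pieces}.
\end{itemize}

\noindent\textbf{Comments on the assumptions.} Problem \eqref{problem} is a two-stage linear program of the kind considered in \cite[Section 6]{guigues}. The second stage minimizes $\theta$ subject to $x'=x$ over the polytope of pairs $(x',\theta)$ such that $x'$ lies in a box containing a neighborhood of $\cX$ and $\cC(x')\le\theta\le\bar\theta$ for all $\cC\in\cH$, with $\bar\theta$ large. In our examples $f$ is a linear function plus a sum of $(n-1)/2$ maxima of affine functions. It becomes linear once we add one variable for each maximum. These variables do not enter the second stage, and we do not count them as state variables.

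Two stages are no restriction for a lower bound. If \eqref{problem} is preceded by $T-2$ stages with zero cost and a single feasible point, the trial points of stage $T-1$ and the cuts for the last cost-to-go function are unchanged. This is so whether cuts are computed in the forward pass, as in \cite{guigues}, or in a backward pass.

\section{Algorithm}\label{secalgo}

\subsection{DDP without cut selection}

At iteration $k\ge1$, DDP uses a set $\cS^{k-1}\subseteq\cH$ of cuts, with $\cS^0=\emptyset$. The trial point $x^k$ is a solution of
\begin{equation}\label{master}
\min_{x\in\cX}\;f(x)+\max_{\cC\in\cS}\cC(x)
\end{equation}
for $\cS=\cS^{k-1}$. The maximum is omitted when $\cS$ is empty. The new cut $\cC^k$ is a piece satisfying $\cC^k(x^k)=\cQ(x^k)$. If some cut of $\cS^{k-1}$ already takes the value $\cQ(x^k)$ at $x^k$, then $x^k$ solves \eqref{problem} and the method \emph{stops}. Without cut selection, $\cS^k=\{\cC^1,\ldots,\cC^k\}$.

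\subsection{Cut selection methods}

We distinguish the set $\cM^k$ of \emph{stored} cuts from the set $\cS^k$ of \emph{selected} cuts. A strategy has \emph{capacity $m$} if:
\begin{itemize}
\item[(A2)] $\cM^0=\emptyset$ and, for all $k\ge1$, we have $\cS^k\subseteq\cM^k\subseteq\cM^{k-1}\cup\{\cC^k\}$ and $|\cM^k|\le m$.
\end{itemize}
Nothing is assumed about how these sets are chosen. The choice may be random, and it may depend on the whole history and on all the data of \eqref{problem}.

\subsubsection{Level 1, limited memory Level 1, and Territory algorithm}

Level 1 stores all cuts and selects those that are highest at one or more of the points $x^1,\ldots,x^k$. Its limited memory variant selects, at each of these points, only the oldest of the highest cuts. The Territory algorithm makes the Level 1 selection among the stored cuts and the new one, and deletes the rest.

\begin{lemma}\label{lemfull}
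Under (A1), DDP with any of these three strategies stores at most $N$ distinct cuts and stops within $N+1$ iterations.
\end{lemma}
\begin{proof}
Suppose that $\cS^{k-1}$ contains all earlier cuts and that the method does not stop at iteration $k$. At $x^k$, the cut $\cC^k$ is strictly higher than the earlier cuts and at least as high as every piece. It therefore remains the oldest highest cut at $x^k$, and all three strategies select it from then on. By induction, every iteration before the last one computes a new piece.
\end{proof}

\subsubsection{Selection by sampling}\label{secsampling}

For a piece $\cC$, let $E_\cC=\{(\lambda,x)\in\R\times\cX:\lambda\ge f(x)+\cC(x)\}$. For $\cS\subseteq\cH$, let $\xi(\cS)$ be the lexicographically smallest point of the intersection of the sets $E_\cC$ over $\cC\in\cS\cup\{\cC^1\}$. It consists of the optimal value and the lexicographically smallest solution of \eqref{master} for the cuts $\cS\cup\{\cC^1\}$. For the upper bound only, we assume:
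\begin{itemize}
\item[(A3)] (a) $x^k$ is the lexicographically smallest solution of \eqref{master}, and ties in the choice of $\cC^k$ are broken by a fixed order on $\cH$.\\
(b) Every $\cS\subseteq\cH$ has a subset $\cB$, called a \emph{basis}, with $|\cB|\le d$ and $\xi(\cB)=\xi(\cS)$.
\end{itemize}
Part (b) always holds with $d=n+1$. Indeed, the sets $E_\cC$, $\cC\in\cS\cup\{\cC^1\}$, and the set of points lexicographically smaller than $\xi(\cS)$ are convex subsets of $\R^{n+1}$ with no common point. By Helly's theorem, at most $n+2$ of them have no common point, and the last set must be one of these.

Give the pieces independent \emph{labels}, uniform in $[0,1]$. One may think of the label as an ideal random hash of the coefficients, so that a cut computed twice receives the same label; only cuts count towards the capacity. The strategy is given in Figure \ref{figsampling}. It has capacity $m$ and does not use the value of $N$.

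\begin{figure}[ht]
\rule{\linewidth}{1pt}
\begin{flushleft}
\textbf{If} $k=1$ \textbf{then} $\cM^1=\{\cC^1\}$\\
\textbf{Else}\\
\hspace*{0.6cm}Compute a basis $\cB^k$ of $\cM^{k-1}$.\\
\hspace*{0.6cm}Let $\mathcal R^k$ be the $m-d-2$ cuts of $\cM^{k-1}\cup\{\cC^k\}$ with smallest labels (all, if there are fewer).\\
\hspace*{0.6cm}$\cM^k=\{\cC^1,\cC^k\}\cup\cB^k\cup\mathcal R^k$.\\
\textbf{End If}\\
$\cS^k=\cM^k$.
\end{flushleft}
\rule{\linewidth}{1pt}
\caption{Selection by sampling at iteration $k$.}
\label{figsampling}
\end{figure}

\noindent\textbf{Discussion.} The resource limited by (A2) is storage, which is what a pruning strategy such as the Territory algorithm seeks to save. A limit on the number of selected cuts alone would not force extra iterations. A strategy that stores everything could select just $\cC^1$ and a basis of the stored cuts, and under (A3)-(a) it would reproduce the trial points of DDP without cut selection.

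\section{Lower bounds on the number of iterations}\label{seclower}

\subsection{The linear program associated with a layered graph}

Fix a $d$-layered graph $G$ with $N-1$ nodes, and let $L$ be the largest length of a chain. Add a fictitious node $\star$ and a fictitious chain $0$ of length $L_0=0$. Let $r_j(v)$ be the chain that $v$ requires in layer $j$, with $r_j(v)=0$ if there is none. We set $r_1(\star)=1$ and $r_j(\star)=0$ for $j\ge2$.

A \emph{configuration of layer $j$} is a pair $(v,s)$ with $v\in V\cup\{\star\}$ and $s\in\{0,\ldots,L_a\}$, where $a=r_j(v)$. Its successor is
$$
\mathrm{succ}_j(v,s)=\begin{cases} v&\text{if } s=L_a,\\ (a,s+1)&\text{if } s<L_a.\end{cases}
$$
A set $U\subseteq V$ defines a \emph{walk} through the layers. It starts from $v_1=\star$ and, for $j=1,\ldots,d$,
\begin{equation}\label{walk}
a_j=r_j(v_j),\qquad s_j=\max\big(\{0\}\cup\{s:(a_j,s)\in U\}\big),\qquad v_{j+1}=\mathrm{succ}_j(v_j,s_j).
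\end{equation}
We write $v(U)=v_{d+1}$. The walk checks the requirements of the current node one layer at a time, and moves to a missing node whenever a required chain is unfinished.

\begin{lemma}\label{lemwalk}
If $U$ contains the target, then $s_j=L_{a_j}$ for all $j$. Otherwise $v(U)=(a_j,s_j+1)$, where $j$ is the last layer with $s_j<L_{a_j}$, and all predecessors of $v(U)$ belong to $U$.
\end{lemma}
\begin{proof}
If $U$ contains the target, then $s_1=L_1$, and $v_j=\star$ and $a_j=0$ for $j\ge2$. Otherwise $s_1<L_1$, so the last layer $j$ with $s_j<L_{a_j}$ exists. For $i>j$ we have $v_i=(a_j,s_j+1)=v(U)$. Hence $a_i=r_i(v(U))$ and $s_i=L_{a_i}$, so the last node of every chain required by $v(U)$ is in $U$. Finally, $(a_j,s_j)\in U$ if $s_j\ge1$.
\end{proof}

We now build a problem of form \eqref{problem} in which solving \eqref{master} carries out this walk. The state is $x=(u,z_1,\ldots,z_d)\in\R^{2d+1}$, with $z_j=(p_j,y_j)$. The coordinate $p_j$ will encode $v_j$, and $y_j$ will encode $s_j$. Define
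$$
\Lambda=2(dL+1),\qquad t_0=0,\qquad t_s=\Lambda^s\ \ (1\le s\le L),\qquad \Theta=\Lambda^L,\qquad R=3\Theta N^2,
$$
$$
\alpha=8\Theta N+1,\qquad \beta=16\alpha N^3,\qquad \kappa=6\beta R^2,\qquad \eta=\frac1{8d\kappa\Theta}.
$$

\noindent\textbf{Feasible set.} For $a=0,\ldots,\bar a$, let $\ell_a(p)=2\Theta(2ap-a^2)$. These lines have slopes in $[0,4\Theta N]$, and for $0\le p\le N$ we have $\ell_a(p)+\Theta\le2\Theta p^2+\Theta\le R$. Put
$$
Y=\{(p,y):0\le p\le N,\ \max_a\ell_a(p)\le y\le R\}\subseteq[0,R]^2,\qquad \cX=[0,1]\times Y^d.
$$

\noindent\textbf{Cost-to-go function.} The $N$ pieces are $\cC_\star(x)=\Lambda u$ and, for each node $v=(a,s)$, lying in layer $j$,
\begin{equation}\label{pieces}
\cC_v(x)=\frac{\omega_v}{t_s}\big(\ell_a(p_j)+t_s-y_j\big),\qquad \omega_v=jL-s+2 .
\end{equation}
We have $2\le\omega_v\le\Lambda/2$, and $\cC_v\le\omega_v$ on $\cX$.

\smallskip
\noindent\textbf{First stage cost.} Fix a bijection $\iota:V\cup\{\star\}\to\{0,\ldots,N-1\}$ and let $\pi_j(v)=r_j(v)+\iota(v)/(4N)\in[0,N]$. If $p=\pi_j(v)$, $a=r_j(v)$, and $a'\ne a$, then $|p-a|\le1/4$ and $|p-a'|\ge3/4$, so
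\begin{equation}\label{gap}
\ell_a(p)-\ell_{a'}(p)=2\Theta\big((p-a')^2-(p-a)^2\big)\ge\Theta .
\end{equation}
We represent the configuration $(v,s)$ of layer $j$ by the point
$$
\zeta_j(v,s)=\big(\pi_j(v),\ \ell_{r_j(v)}(\pi_j(v))+t_s\big)\in Y .
$$
Distinct configurations of one layer give points at distance at least $1/(4N)$. For $z=(p,y)$ and $z'\in\R^2$, let $\varphi_1(z',z)=y+\alpha|p-\pi_1(\star)|$ and, for $j\ge2$,
$$
\varphi_j(z',z)=y+\max_{(v,s)}\Big\{\beta\big(2\langle\zeta_{j-1}(v,s),z'\rangle-\|\zeta_{j-1}(v,s)\|^2\big)+\alpha\big|p-\pi_j(\mathrm{succ}_{j-1}(v,s))\big|\Big\},
$$
where $(v,s)$ runs over the configurations of layer $j-1$. Each $\varphi_j$ is a maximum of affine functions. We set
$$
f(x)=-u+F(z),\qquad F(z)=\sum_{j=1}^d\eta^j\varphi_j(z_{j-1},z_j),
$$
where the argument $z_0$ plays no role. Denote the resulting problem by $\mathrm{LP}(G)$. It satisfies (A1), and its data are rational, with total bit size polynomial in $N$ and $d$.

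We record two properties of $\varphi_j$. First, $|\varphi_j|\le4\beta R^2+\alpha N+R\le\kappa$ on $Y\times Y$, and $\varphi_j$ is $\kappa$-Lipschitz for $\|\cdot\|_1$. In particular,
\begin{equation}\label{smallF}
|F|\le d\eta\kappa\le1/8\quad\text{on }Y^d .
\end{equation}
Second, let $j\ge2$, $z'=\zeta_{j-1}(v,s)$, and $z\in Y$. Since $2\langle\zeta,z'\rangle-\|\zeta\|^2=\|z'\|^2-\|\zeta-z'\|^2$, the term of any other configuration in the maximum is at most $\beta\|z'\|^2-\beta/(16N^2)+\alpha N=\beta\|z'\|^2$. The maximum is thus attained at $(v,s)$:
\begin{equation}\label{lookup}
\varphi_j(z',z)=\beta\|z'\|^2+y+\alpha\big|p-\pi_j(\mathrm{succ}_{j-1}(v,s))\big| .
\end{equation}

\begin{lemma}\label{lemmaster}
Let $\cS$ be a set of pieces of $\mathrm{LP}(G)$, let $U=\{v\in V:\cC_v\in\cS\}$, and consider the walk \eqref{walk}.
\begin{itemize}
\item[(i)] If $\cC_\star\notin\cS$, every solution of \eqref{master} has $u=1$, and $\cC_\star$ is the only piece attaining $\cQ$ there.
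\item[(ii)] If $\cC_\star\in\cS$, problem \eqref{master} has the unique solution $x(U)=(0,\bar z)$, where $\bar z_j=\zeta_j(v_j,s_j)$, and its optimal value is $F(\bar z)$.
\item[(iii)] If $U$ contains the target, then $\cQ(x(U))=0$. Otherwise $\cQ(x(U))\ge3/2$, and $\cC_{v(U)}$ is the only piece attaining $\cQ$ at $x(U)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The only term of the objective that involves $u$ is $-u$, so $u=1$. There, $\cC_\star=\Lambda$, while $\cC_v\le\Lambda/2$ for all $v\in V$.

(ii) Let $g_j(p)$ be the maximum of all lines $\ell_a(p)$ and of the lines $\ell_a(p)+t_s$ for which $(a,s)\in U$ lies in layer $j$. The points $z\in Y^d$ at which $\cC_v\le0$ for all $v\in U$ form the set
$$
\mathcal D=\{z:0\le p_j\le N,\ g_j(p_j)\le y_j\le R,\ j=1,\ldots,d\}.
$$
Write $\bar z_j=(\bar p_j,\bar y_j)$. By \eqref{gap} and the definition of $s_j$, we have $g_j(\bar p_j)=\ell_{a_j}(\bar p_j)+t_{s_j}=\bar y_j$. Thus $\bar z\in\mathcal D$.

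We first show that $\bar z$ is the unique minimizer of $F$ on $\mathcal D$. Let $z\in\mathcal D$, $\Delta_j=\|z_j-\bar z_j\|_1$, and $\Delta_0=0$. Since $g_j$ is $4\Theta N$-Lipschitz, $y_j-\bar y_j\ge-4\Theta N|p_j-\bar p_j|$, and therefore
$$
|y_j-\bar y_j|\le y_j-\bar y_j+8\Theta N|p_j-\bar p_j| .
$$
Using \eqref{lookup} and \eqref{walk}, or the definition of $\varphi_1$ when $j=1$, we get
$$
\varphi_j(\bar z_{j-1},z_j)-\varphi_j(\bar z_{j-1},\bar z_j)=y_j-\bar y_j+\alpha|p_j-\bar p_j|\ge\Delta_j .
$$
Replacing $\bar z_{j-1}$ by $z_{j-1}$ in the first term changes it by at most $\kappa\Delta_{j-1}$. Since $\eta\kappa\le1/2$,
\begin{equation}\label{sharp}
F(z)-F(\bar z)\ge\sum_{j=1}^d\eta^j(\Delta_j-\kappa\Delta_{j-1})\ge\frac12\sum_{j=1}^d\eta^j\Delta_j .
\end{equation}

Now take any $x=(u,z)\in\cX$, and let $w$ be the largest of $0$ and the numbers $\cC_v(x)$, $v\in U$. Define $\tilde z\in\mathcal D$ by replacing each $y_j$ by $\max(y_j,g_j(p_j))$. By \eqref{pieces}, each $y_j$ increases by at most $\Theta w/2$. Hence $F(z)\ge F(\tilde z)-d\eta\kappa\Theta w=F(\tilde z)-w/8$. Since $\Lambda\ge4$, the objective of \eqref{master} at $x$ is
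$$
-u+F(z)+\max(\Lambda u,w)\ \ge\ -u+F(\tilde z)-\frac w8+\frac{\Lambda u+w}{2}\ \ge\ F(\tilde z)+u+\frac{3w}8 .
$$
By \eqref{sharp}, this exceeds $F(\bar z)$ unless $u=w=0$ and $z=\tilde z=\bar z$. At $x(U)$ the objective equals $F(\bar z)$.

(iii) We have $\cC_\star(x(U))=0$. Let $v=(a,s)$ lie in layer $j$. If $a\ne a_j$, then $\cC_v(x(U))\le0$ by \eqref{gap}. If $a=a_j$, then
$$
\cC_v(x(U))=\omega_v(1-t_{s_j}/t_s).
$$
This is nonpositive for $s\le s_j$. For $s>s_j$ it lies in $[\omega_v-1/2,\,\omega_v]$, because $t_{s_j}/t_s\le1/\Lambda$ and $\omega_v\le\Lambda/2$. The positive pieces are thus those of the nodes $(a_j,s)$ with $s>s_j$. Their weights $\omega_v$ are distinct integers, and the largest weight is obtained by taking first $j$ as large as possible and then $s$ as small as possible. Both claims now follow from Lemma \ref{lemwalk}.
\end{proof}

We call $x\in\cX$ \emph{$1$-optimal} if $f(x)+\cQ(x)$ exceeds the optimal value of \eqref{problem} by at most $1$.

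\begin{lemma}\label{lemembed}
Apply DDP to $\mathrm{LP}(G)$ with any strategy of capacity $m$. Then no trial point $x^k$ with $k\le\tau(G,m)$ is $1$-optimal.
\end{lemma}
\begin{proof}
By \eqref{smallF} and Lemma \ref{lemmaster}-(iii) with $U=V$, the optimal value is at most $1/8$. Let $K\le+\infty$ be the first iteration that computes the cut of the target, and let $k\le K$. By (A2), the set $U=\{v\in V:\cC_v\in\cS^{k-1}\}$ does not contain the target. Lemma \ref{lemmaster} leaves two possibilities. Either $\cC^k=\cC_\star$ and the cost of $x^k$ is at least $\Lambda-1-1/8$, or $\cC^k=\cC_{v(U)}$ and the cost is at least $3/2-1/8$. In neither case is $x^k$ $1$-optimal.

Put $P^k=\{v\in V:\cC_v\in\cM^k\}$. In the second case, the predecessors of $v(U)$ belong to $U\subseteq P^{k-1}$ by Lemma \ref{lemwalk}, and we say that $v(U)$ is generated at step $k$. If $K$ is finite, (A2) shows that $P^0,\ldots,P^K$ is a pebbling of capacity $m$. Hence $K\ge\tau(G,m)$.
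\end{proof}

\begin{rem}
At all trial points considered in this proof, a single piece attains $\cQ$. The cut is therefore the same for every way of computing a subgradient. Lemmas \ref{lemmaster} and \ref{lemembed} also remain true if a constant lower bound on $\cQ$ is permanently included in the maximum in \eqref{master}. Such a constant is nonpositive, so it is dominated by $\cC_\star$ on $\cX$, and it does not affect the proof of Lemma \ref{lemmaster}-(i).
\end{rem}

\subsection{The lower bounds}

\begin{thm}[Storing a fixed fraction of the cuts]\label{thmfraction}
For every $\delta\in(0,1)$ there is $n_0$ such that the following holds for all integers $n\ge n_0$ and $N_0$ with $n\le N_0\le2^{n/40}$. There is a problem \eqref{problem} satisfying (A1), with at most $n$ state variables and $N\in[N_0,2N_0]$ pieces, such that:
\begin{itemize}
\item[(i)] DDP with the Territory algorithm, Level 1, or limited memory Level 1 stops at an optimal solution within $N+1$ iterations.
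\item[(ii)] DDP with any strategy of capacity $m\le(1-\delta)N$ needs more than $N\,2^{\delta^2\sqrt n/60}$ iterations to reach a $1$-optimal trial point.
\item[(iii)] The data have bit size polynomial in $N$, the points of $\cX$ have coordinates in $[0,3(n+1)N^2]$, and $f$ and $\cQ$ are $2(n+1)N$-Lipschitz for $\|\cdot\|_1$.
\end{itemize}
\end{thm}
\begin{proof}
Put
$$
q=\lceil8/\delta\rceil\le9/\delta,\qquad H=\Big\lfloor\frac{\sqrt n}{3q}\Big\rfloor,\qquad b=4Hq^2,\qquad M=\Big\lceil\frac{N_0}{(H+1)b}\Big\rceil,\qquad \nu=\lceil\delta H/2\rceil .
$$
For large $n$ we have $H\ge8/\delta$, and so $\nu\in[H-1]$. Let $G$ be the graph of Lemma \ref{lemblocks}, with $B=bM$, and consider $\mathrm{LP}(G)$. Since $Hb\le4n/9$, we have $(H+1)b\le n\le N_0$. The number of pieces $N=(H+1)B$ therefore lies in $[N_0,2N_0]$. Moreover $B\le N_0$, so for $n\ge90$ the number of state variables is
$$
2d+1\le2Hb+4\log B+1\le\frac{8n}9+\frac n{10}+1\le n .
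$$

(i) This is Lemma \ref{lemfull}.

(ii) We have
$$
(H-\nu)(1-2/q)\ge H-\frac{\delta H}2-1-\frac{\delta H}4\ge(1-\delta)H+1\ge(1-\delta)(H+1).
$$
Lemma \ref{lemblocks} thus applies to every $m\le(1-\delta)N$. It gives
$$
\tau(G,m)\ge\frac{2^\nu N}{q(H+1)}\ge\frac{N}{\sqrt n}\,2^{\delta^2\sqrt n/54-1/2},
$$
where we used $q(H+1)\le\sqrt n$ and $H\ge\delta\sqrt n/27-1$. For large $n$ the right-hand side is at least $N2^{\delta^2\sqrt n/60}$, and Lemma \ref{lemembed} gives (ii).

(iii) The bit size is polynomial in $N$ and $d$, and $d\le n\le N$. Since $L=1$, we have $\Theta=\Lambda=2d+2\le n+1$, so $R\le3(n+1)N^2$. The partial derivatives of the pieces are at most $2\Theta N$ in absolute value. Finally, $2\eta\kappa\le1$, so $f$ is $1$-Lipschitz for $\|\cdot\|_1$.
\end{proof}

The three strategies in (i) store at most $N$ distinct cuts. Taking $\delta=0.01$ and $N_0=n^2$, for example, we find that a strategy which saves one percent of their storage on these problems needs a number of iterations that is superpolynomial in the size of the problem.

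\begin{thm}[Trade-off between storage and iterations]\label{thmtradeoff}
Let $d\ge2$, $m\ge1$, and $N>128dm$ be integers, and put $W=\lfloor(N-1)/(4dm)\rfloor$. There is a problem \eqref{problem} with $2d+1$ state variables, $N$ pieces, and bit size polynomial in $N$, which satisfies (A1) and (A3)-(b) with this value of $d$, and on which DDP with any strategy of capacity $m$ needs more than
\begin{equation}\label{tradeoff}
2mW^2\Big(\frac W{8\log W}\Big)^{d-2}\ \ge\ c_d\,\frac{N\,(N/m)^{d-1}}{\log^{d-2}(N/m)}
\end{equation}
iterations to reach a $1$-optimal trial point. Here $c_d>0$ depends only on $d$.
\end{thm}
\begin{proof}
We have $W\ge32$. Let $G$ be the graph of Lemma \ref{lemchains}. Then $\mathrm{LP}(G)$ has $4dmW+1\le N$ pieces. To have exactly $N$, add distinct negative constants as pieces. They lie strictly below $\cC_\star$ on $\cX$ and are never computed. Lemma \ref{lemembed} gives the left-hand side of \eqref{tradeoff}, and the inequality follows from $N/(5dm)\le W\le N/m$.

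It remains to check (A3)-(b). By Lemma \ref{lemmaster}-(i), $\cC^1=\cC_\star$. For any $U\subseteq V$, the subset $\{(a_j,s_j):s_j\ge1\}$ has at most $d$ elements and defines the same walk as $U$. By Lemma \ref{lemmaster}-(ii), its cuts form a basis.
\end{proof}

For $N=512dm+1$, the left-hand side of \eqref{tradeoff} is at least $2^dm$. Thus reducing the storage by a factor proportional to the dimension can already cost a number of iterations that is exponential in the dimension.

\section{Upper bound on the number of iterations}\label{secupper}

For fixed $d$, selection by sampling attains the bound \eqref{tradeoff} up to logarithmic factors.

\begin{thm}[Complexity of DDP with selection by sampling]\label{thmupper}
Let (A1) and (A3) hold with $d\ge2$, and let $2d+4\le m\le N$. DDP with the strategy of Figure \ref{figsampling} always stops after finitely many iterations. With probability at least $1/2$, it stops within
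$$
2+N\Big(\frac{72\,N\ln N}{m}\Big)^{d-1}
$$
iterations.
\end{thm}
\begin{proof}
A point $\xi$ \emph{violates} $\cC$ if $\xi\notin E_\cC$. For $k\ge2$, put $\xi^k=\xi(\cS^{k-1})=\xi(\cB^k)$. If the method does not stop at iteration $k$, then $\xi^k$ violates $\cC^k$. Since $\cS^k$ contains $\cB^k$ and $\cC^k$, the point $\xi^{k+1}$ is lexicographically larger than $\xi^k$. The points $\xi^k$ are therefore distinct. They belong to the set $\Xi=\{\xi(\cB):\cB\subseteq\cH\setminus\{\cC^1\},\ |\cB|\le d\}$, which does not depend on the labels and has at most $N^d$ elements. This proves finiteness.

Put $\mu=m-d-2\ge m/2$, $\gamma=\mu/(4N)$, and $D=\lceil(d+1)\ln N/\gamma\rceil$. Call a piece \emph{marked} if its label is at most $\gamma$. Order the computed pieces by the iteration at which they first appear, and consider the following two events:
\begin{itemize}
\item[(a)] At most $\mu$ pieces of $\cH$ are marked.
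\item[(b)] For every $\xi\in\Xi$ that violates at least $D$ computed pieces, one of the first $D$ of them is marked.
\end{itemize}
By Markov's inequality, (a) fails with probability at most $1/4$. For (b), reveal the label of a piece only when the piece first appears. This label is independent of the earlier history and of the identity of the piece. For a fixed $\xi$, the probability that $D$ pieces violated by $\xi$ appear and that the first $D$ are all unmarked is thus at most $(1-\gamma)^D\le N^{-d-1}$. So (b) fails with probability at most $1/N\le1/4$.

Fix a run in which both events hold. By (a), a marked piece stays in $\cM^k=\cS^k$ from its first appearance on. For a computed piece $\cC$, let $\cH_\cC$ be the set of pieces that appear no later than $\cC$. Let $I_\cC$ be the set of iterations $k\ge2$ for which $\cC$ is the last element of $\cB^k$ in the order of appearance. If $k\in I_\cC$, all pieces of $\cH_\cC$ appear before iteration $k$, so $\xi^k$ violates no marked piece of $\cH_\cC$. By (b), it violates fewer than $D$ pieces of $\cH_\cC$.

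We bound $|I_\cC|$ by the method of \cite{clarksonshor}. Form an auxiliary random set $\mathcal A$ by including each element of $\cH_\cC\setminus\{\cC\}$ independently with probability $\chi=(d-1)/(D+d-1)$. Let $k\in I_\cC$. If $\mathcal A$ contains $\cB^k\setminus\{\cC\}$ and contains no piece violated by $\xi^k$, then $\xi(\mathcal A\cup\{\cC\})=\xi^k$. This has probability at least $\chi^{d-1}(1-\chi)^D$. The points $\xi^k$ are distinct, so these events are disjoint, and
$$
|I_\cC|\le\chi^{-(d-1)}(1-\chi)^{-D}\le\Big(e\Big(1+\frac D{d-1}\Big)\Big)^{d-1}.
$$
Since $d+1\le3(d-1)$ and $N\ge8$,
$$
1+\frac D{d-1}\le2+\frac{12N\ln N}\mu\le\frac{13N\ln N}\mu\le\frac{26N\ln N}m .
$$
Every iteration belongs to one of the sets $I_\cC$, except the first iteration and at most one iteration with an empty basis. There are at most $N$ such sets and $26e<72$, which gives the bound.
\end{proof}

\section{Conclusion}

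We showed that cut selection for two-stage linear programs inherits the lower bounds of the pebble game. As a consequence, no selection strategy can save a fixed fraction of the storage used by the strategies of \cite{guigues} on all problems and keep the number of iterations within a polynomial factor. For bases of fixed size $d\ge2$ and for $2d+4\le m<N/(128d)$, Theorems \ref{thmtradeoff} and \ref{thmupper} determine the worst-case number of iterations, $N(N/m)^{d-1}$, up to logarithmic factors.

These are worst-case statements, and they do not conflict with the gains observed in the experiments of \cite{guigues}. In particular, the first stage costs of our examples have weights $\eta^j$ of very different sizes. We leave the following questions open:
\begin{itemize}
\item Can the exponent $\sqrt n$ in Theorem \ref{thmfraction} be replaced by $n$?
\item In terms of the number $n$ of state variables, our bounds place the exponent of $N/m$ between $(n-3)/2$ and $n$ for odd $n\ge5$. What is its exact value?
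\item Do similar lower bounds hold when convex combinations of cuts may be stored, as in \cite{barros}, but the subproblems are not regularized?
\end{itemize}

\end{document}
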